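\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{observation}{Observation}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\ext}{\mathit{ext}}

\title{On the Greedy Approximability of External Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of vertices \emph{externally} dominates those of its neighbors that lie outside it. Max Ext-Domination asks for $p$ vertices of an undirected graph that externally dominate as many vertices as possible. Aivasiliotis and Pagourtzis proved that the better of two greedy solutions, one computed on the input graph and one on a decomposed spanning forest, has approximation ratio $(6e-5)/(6e+5)\approx 0.5307$. We give a short, self-contained proof of a stronger statement: the first solution alone has ratio $5/9\approx 0.5556$, on every undirected graph and however ties are broken. The proof combines two upper bounds on the optimum and uses no auxiliary graph. As a by-product, the greedy algorithm has ratio $1/2$ for the election problem Max Ext-Representation, provided that the objective can be evaluated.
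\end{abstract}

\section{Introduction}

When a few members of a social network are recruited to influence their acquaintances, it is natural to measure success by the people reached, leaving out the recruits. In graph terms, we choose $p$ dominators and count the dominated vertices that are not dominators. This is the Max Ext-Domination problem of Aivasiliotis and Pagourtzis~\cite{AP}.

The objective is the usual number of dominated vertices minus the constant $p$. The shift leaves the optimal solutions unchanged, but it matters for approximation. The classical $(1-1/e)$ guarantee of the greedy algorithm acquires an additive loss of $p/e$, which is large when a typical dominator reaches only one or two other vertices. Earlier algorithms compensate by computing a second solution, from a matching~\cite{FGKP} or from a spanning forest~\cite{AP}. This raises the question of whether the second solution is needed to reach the ratio of~\cite{AP}. We show that it is not.

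\subsection{Our contribution}

The main theorem of~\cite{AP} (Theorem~2 there) states that their Algorithm~2 is a $(6e-5)/(6e+5)$-approximation for Max Ext-Domination. That algorithm runs the greedy algorithm on the input graph and on an auxiliary forest, and keeps the better result. We prove that the first run already has ratio $5/9$ on every undirected graph (Theorem~\ref{thm:main}). Their theorem follows, for the same algorithm and with a larger constant (Corollary~\ref{cor:AP}).

The proof in~\cite{AP} cuts a spanning forest into small trees, classifies these trees, prescribes how ties are broken on them, and distributes the dominators among the classes in a case analysis. It then combines the outcome with the $(1-1/e)$ bound and treats disconnected graphs separately. Our proof needs none of this machinery, and it relies on no cited result. We look at the number of vertices newly dominated in the last greedy step.
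\begin{itemize}
\item If it is at least $2$, we bound the optimum at two moments of the run and take a weighted sum of the two bounds (Lemma~\ref{lem:large}).
\item If it is $1$, we do the same in each connected component, with the help of one count of edges (Lemma~\ref{lem:one}).
\item If it is $0$, the greedy solution is optimal.
\end{itemize}

Only the second case uses the symmetry of the edges. Without symmetry the argument gives ratio $1/2$, which applies to Max Ext-Representation whenever its objective can be evaluated (Theorem~\ref{thm:rep}). We do not claim that $5/9$ is the exact ratio of the greedy algorithm on undirected graphs, and we do not revisit the $k$-hop results of~\cite{AP}. The proofs are given in full in the Appendix.

\subsection{Related work}

The closest works are~\cite{FGKP} and~\cite{AP}. Fotakis, Gourv\`es, Kasouridis and Pagourtzis~\cite{FGKP} met the problem as a case of object allocation with externalities, called OPT-EXT(0,1), and obtained the ratio $(e-1)/(e+1)\approx 0.462$. Besides their main theorem, Aivasiliotis and Pagourtzis~\cite{AP} showed that the greedy algorithm alone attains $(e-1)/(e+1)$. We are not aware of a later improvement or simplification of either result. Two features of our proof have precedents in~\cite{AP}. Their analysis of the greedy algorithm for elections also distinguishes whether the objective has stopped increasing, and their Lemma~2 also sets very small components aside.

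\paragraph*{Related work on greedy algorithms}
Our Lemma~\ref{lem:threshold} is the standard inequality behind the analysis of Nemhauser, Wolsey and Fisher~\cite{NWF}. Grouping the greedy steps by the number of elements they cover goes back to the analysis of set cover, for example by Lov\'asz~\cite{Lov}. Adding such inequalities with suitable weights is the idea of factor-revealing linear programs~\cite{JMMSV}, although we need no linear program here. Khanna and Lucier~\cite{KL} showed, for a different model of influence and by different means, that the greedy algorithm can profit from undirected edges. What we add is the choice of the bounds to be combined and the count in Lemma~\ref{lem:one}.

\paragraph*{Related work on inapproximability}
Miyano and Ono~\cite{MO} proved that maximizing the total number of dominated vertices cannot be approximated within a constant larger than $1-1/e$, unless $\mathbf{P}=\mathbf{NP}$. The same limit applies to Max Ext-Domination, because adding $p$ to both the value of a solution and the optimum cannot decrease their ratio.

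\section{Domination maximization and the greedy algorithm}\label{sec:greedy}

Let $G=(V,E)$ be a finite undirected graph and let $1\le p\le |V|$. We write $N[v]$ for the set consisting of $v$ and its neighbors. For $A\subseteq V$ we put $N[A]=\bigcup_{v\in A}N[v]$ and $\dom(A)=|N[A]|$.

\begin{definition}[\textsc{Greedy} and its gains]
Let $A_0=\emptyset$. In step $i=1,\dots,p$, \textsc{Greedy} chooses any $a_i\in V\setminus A_{i-1}$ that maximizes $|N[a_i]\setminus N[A_{i-1}]|$ and sets $A_i=A_{i-1}\cup\{a_i\}$. This maximum is the \emph{gain} $g_i$ of the step. The output is $A_p$.
\end{definition}

A vertex that is already chosen dominates nothing new, so $g_i$ is also the maximum of $|N[v]\setminus N[A_{i-1}]|$ over all $v\in V$. As $N[A_{i-1}]$ grows with $i$, we have $g_1\ge\dots\ge g_p$. Hence the steps of gain greater than an integer $j$ form an initial segment of the run. Let $D_j$ be the set of vertices dominated at the end of that segment, so that
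\begin{equation}\label{eq:D}
D_j=N[\{a_i: g_i>j\}],\qquad |D_j|=\sum_{i:\,g_i>j}g_i .
\end{equation}

\begin{lemma}\label{lem:threshold}
Let $j\ge g_p$ be an integer. Then $|N[v]\setminus D_j|\le j$ for every $v\in V$. Consequently, for every $O\subseteq V$,
\[
\dom(O)-|O|\;\le\; |N[O]\cap D_j|+(j-1)|O| .
\]
\end{lemma}

\section{Max Ext-Domination}\label{sec:ext}

\subsection{Problem definition}

\begin{definition}[Max Ext-Domination~\cite{AP}]
For $A\subseteq V$ let $\ext(A)=|N[A]\setminus A|=\dom(A)-|A|$. Given $G$ and $p$, \textup{Max Ext-Domination} is the problem of maximizing $\ext(A)$ subject to $|A|=p$.
\end{definition}

The left-hand side in Lemma~\ref{lem:threshold} is thus $\ext(O)$, while the value of the greedy solution is
\begin{equation}\label{eq:value}
\ext(A_p)=\sum_{i=1}^{p}(g_i-1).
\end{equation}

\subsection{Lower bounds in terms of the last gain}

Suppose first that $g_p\ge2$, so that every term of~\eqref{eq:value} is positive. For $|O|=p$, Lemma~\ref{lem:threshold} and~\eqref{eq:D} bound $\ext(O)$ by a sum with one term per step, and we can compare the two sums term by term. For a single $j$, the comparison is poor at the steps whose gain is just above $j$. Mixing $j=g_p$ with $j=\lceil 3g_p/2\rceil$ spreads this loss.

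\begin{lemma}\label{lem:large}
If $g_p\ge 2$, then $\ext(A_p)\ge\frac59\,\ext(O)$ for every $O\subseteq V$ with $|O|=p$.
\end{lemma}

Suppose next that $g_p=1$. Taking $j=1$ gives the ratio $1/2$, and the only steps responsible for so low a ratio are those of gain $2$. However, once the steps of larger gain are over, the undominated vertices induce a graph of isolated vertices and isolated edges. In a connected graph with at least three vertices, each of these pieces is attached to a dominated vertex, and no dominated vertex carries more than two pieces. So the undominated part is not much larger than the value already collected.

\begin{lemma}\label{lem:one}
If $g_p=1$, then $\ext(A_p)\ge\frac47\,\ext(O)$ for every $O\subseteq V$.
\end{lemma}

\subsection{A $5/9$-approximation algorithm for Max Ext-Domination}

If $g_p=0$, then $A_p$ dominates every vertex and is optimal. Since $4/7>5/9$, Lemmas~\ref{lem:large} and~\ref{lem:one} settle the remaining cases and prove the following.

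\begin{theorem}\label{thm:main}
For every undirected graph, every $p$ and every way of breaking ties, \textsc{Greedy} achieves approximation ratio $5/9$ for \textup{Max Ext-Domination}.
\end{theorem}

Algorithm~2 of~\cite{AP} returns whichever of two sets has the larger value of $\ext$ in $G$, and one of the two is the output of \textsc{Greedy} on $G$. Moreover, $5/9>(6e-5)/(6e+5)$, as this is equivalent to $24e<70$. We obtain the main theorem of~\cite{AP}.

\begin{corollary}\label{cor:AP}
Algorithm~2 of~\cite{AP} achieves approximation ratio $5/9$, and in particular $(6e-5)/(6e+5)$, for \textup{Max Ext-Domination}.
\end{corollary}

\section{Max Ext-Representation}\label{sec:rep}

\subsection{Problem definition}

\begin{definition}[Max Ext-Representation~\cite{AP}]
Let $X$ be a set of voters and $Z$ a set of candidates, possibly overlapping, and let $S_c\subseteq X$ be the set of voters who approve candidate $c$. Given $1\le p\le|Z|$, the problem is to find a committee $A\subseteq Z$ of size $p$ that maximizes $\ext(A)=\big|\bigcup_{c\in A}S_c\setminus A\big|$.
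\end{definition}

Putting $N[c]=S_c\cup\{c\}$, we again have $\ext(A)=|N[A]|-|A|$, and we run \textsc{Greedy} on these sets. Equivalently, each step adds a candidate that maximizes $\ext$ of the enlarged committee. The algorithm therefore only needs to evaluate $\ext$. This is possible in both the Non-Secrecy and the Rational-Candidate settings of~\cite{AP}.

\subsection{Approximation results}

In~\cite{AP} the greedy algorithm is shown to have ratio $(e-1)/(e+1)$ if every candidate approves some other candidate, and a constant ratio without this assumption is left open. Our lemmas remove the assumption.

\begin{theorem}\label{thm:rep}
Whenever $\ext$ can be evaluated, \textsc{Greedy} achieves approximation ratio $1/2$ for \textup{Max Ext-Representation}, however ties are broken.
\end{theorem}

\begin{observation}
With arbitrary tie-breaking, the constant $1/2$ is tight, so Lemma~\ref{lem:one} does need symmetry. Let $X=Z=\{1,2,3,4\}$ and $p=2$, with $S_c=\{c,c+1\}$ for $c\le3$ and $S_4=\{4\}$. \textsc{Greedy} may begin with candidate $2$, and it then ends with value $1$. The committee $\{1,3\}$ has value $2$.
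\end{observation}

\section{Applications to OPT-EXT(0,1)}

In OPT-EXT(0,1)~\cite{FGKP}, objects of value $0$ or $1$ are placed on distinct vertices of an undirected graph. The aim is to maximize the number of vertices that hold an object of value $0$ and have a neighbor holding an object of value $1$. If there are as many objects as vertices, this number is $\ext(A)$, where $A$ is the set of vertices holding value $1$, as observed in~\cite{AP}. Theorem~\ref{thm:main} therefore gives the following.

\begin{theorem}
On instances of \textup{OPT-EXT(0,1)} with as many objects as vertices, placing the objects of value $1$ on the vertices chosen by \textsc{Greedy} achieves approximation ratio $5/9$.
\end{theorem}

\begin{thebibliography}{9}

\bibitem{AP}
P.~Aivasiliotis and A.~Pagourtzis.
On the approximability of external-influence-driven problems.
arXiv:2305.19251, 2023.

\bibitem{FGKP}
D.~Fotakis, L.~Gourv\`es, S.~Kasouridis, and A.~Pagourtzis.
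Object allocation and positive graph externalities.
In \emph{Proceedings of ECAI}, 2020. doi:10.3233/FAIA200082.

\bibitem{JMMSV}
K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V. Vazirani.
Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP.
\emph{Journal of the ACM}, 50(6):795--824, 2003.

\bibitem{KL}
S.~Khanna and B.~Lucier.
Influence maximization in undirected networks.
In \emph{Proceedings of SODA}, 2014.

\bibitem{Lov}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
\emph{Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem{MO}
E.~Miyano and H.~Ono.
Maximum domination problem.
In \emph{Proceedings of CATS}, volume 119 of CRPIT, 2011.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

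\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:greedy}}

\subsection{Proof of Lemma~\ref{lem:threshold}}

Since $g_p\le j$, there is a first step $i$ with $g_i\le j$. Then $D_j=N[A_{i-1}]$, and so $|N[v]\setminus D_j|\le g_i\le j$ for every $v$. Summing over $v\in O$ gives $|N[O]\setminus D_j|\le j|O|$, which is the second claim. \qed

\section{Proofs from Section~\ref{sec:ext}}

\subsection{Proof of Lemma~\ref{lem:large}}

Let $\ell=g_p\ge2$ and $h=\lceil 3\ell/2\rceil$, so that $3\ell\le 2h\le 3\ell+1$. Add three times the bound of Lemma~\ref{lem:threshold} for $j=\ell$ to twice the bound for $j=h$:
\[
5\,\ext(O)\;\le\;3|D_\ell|+2|D_h|+Kp,
\qquad\text{where } K=3\ell+2h-5\le\min\{6\ell-4,\;4h-5\}.
\]
By~\eqref{eq:D}, the right-hand side is a sum over the $p$ steps, to which a step of gain $g$ contributes
\[
\begin{array}{rclcll}
K    &\le& 6\ell-4    &\le& 9(g-1) &\quad\text{if } g=\ell \text{ (here we use $\ell\ge2$)},\\[3pt]
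3g+K &\le& 3g+6\ell-4 &\le& 9(g-1) &\quad\text{if } \ell+1\le g\le h,\\[3pt]
5g+K &\le& 5g+4h-5    &\le& 9(g-1) &\quad\text{if } g\ge h+1.
\end{array}
\]
Hence $5\,\ext(O)\le 9\sum_i(g_i-1)=9\,\ext(A_p)$ by~\eqref{eq:value}. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

The function $\ext$ is additive over the connected components of $G$. It therefore suffices to fix a component $C$ and show that $\ext(O)\le\frac74\,\ext(A_p\cap C)$ for every $O\subseteq C$.

Consider only the steps that choose a vertex of $C$. Let $q$ of them have gain $2$, let $t$ of them have gain at least $3$, and let $x$ be the sum of $g_i-1$ over these $t$ steps. Thus $x\ge 2t$. All other steps have gain $1$. With $B=D_2\cap C$, we get
\[
\ext(A_p\cap C)=x+q,\qquad |B|=x+t\le\tfrac32x,\qquad |D_1\cap C|=|B|+2q .
\]
Lemma~\ref{lem:threshold} with $j=1$ gives our first bound,
\begin{equation}\label{eq:first}
\ext(O)\le |B|+2q .
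\end{equation}
If $|C|\le2$, then $B=\emptyset$, so $\ext(O)\le\min\{1,2q\}\le q$ and we are done. Assume from now on that $|C|\ge3$, and let $R=C\setminus B$. By Lemma~\ref{lem:threshold} with $j=2$,
\begin{equation}\label{eq:two}
|N[v]\cap R|\le 2\qquad\text{for every vertex } v.
\end{equation}

We claim that $|R|\le4x$. By~\eqref{eq:two}, a vertex of $R$ has at most one neighbor in $R$, so every component of $G[R]$ has at most two vertices. As $C$ is connected and $|C|\ge3$, every such component sends an edge to $B$. The $t$ vertices chosen with gain at least $3$ lie in $B$ and have no neighbor in $R$. Each of the other $x$ vertices of $B$ has at most two neighbors in $R$, again by~\eqref{eq:two}. So $G[R]$ has at most $2x$ components, and the claim follows.

Now let $y=|N[O]\cap R|$. We have $y\le 4x$ by the claim and $|O|\ge y/2$ by~\eqref{eq:two}. This gives our second bound,
\begin{equation}\label{eq:second}
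\ext(O)\le |B|+y-|O|\le |B|+y/2\le |B|+2x .
\end{equation}
Averaging \eqref{eq:first} and~\eqref{eq:second} with weights $7/8$ and $1/8$, we conclude that
\[
\ext(O)\le |B|+\tfrac74q+\tfrac14x\le\tfrac74(x+q)=\tfrac74\,\ext(A_p\cap C). \qquad\qed
\]

\section{Proofs from Section~\ref{sec:rep}}

\subsection{Proof of Theorem~\ref{thm:rep}}

Equations \eqref{eq:D} and~\eqref{eq:value} and the proofs of Lemmas~\ref{lem:threshold} and~\ref{lem:large} use nothing about the sets $N[v]$ beyond the identity $\ext(A)=|N[A]|-|A|$. They therefore hold here, with $v$ ranging over $Z$. Let $O$ be an optimal committee. If $g_p\ge2$, then Lemma~\ref{lem:large} gives the ratio $5/9$. If $g_p=0$, then Lemma~\ref{lem:threshold} with $j=0$ gives $\ext(O)\le|D_0|-p=\ext(A_p)$. If $g_p=1$, then Lemma~\ref{lem:threshold} with $j=1$ gives
\[
\ext(O)\le|D_1|=\sum_{i:\,g_i\ge2}g_i\le2\sum_{i=1}^{p}(g_i-1)=2\,\ext(A_p). \qquad\qed
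\]

\end{document}
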